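\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[margin=0.75in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\Cmin}{C_{\min}}
\newcommand{\B}{\mathbb{B}}

\begin{document}

\title{Classification of Manifolds on Which Local Obstructions\\ Decide Convexity of Neural Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural code is convex if it records the intersection pattern of a family of convex sets. Convex codes have no local obstructions, but the converse fails. We ask when the converse is guaranteed by the shape of the simplicial complex of the code, and we answer this for compact connected piecewise linear manifolds. If the complex is a triangulated disc, then every code with no local obstructions is both open and closed convex in the plane. Every manifold with nonempty boundary, other than the arc and the disc, has a triangulation whose minimal code is both open and closed convex, one whose minimal code is open but not closed convex, and one whose minimal code is neither. The fourth combination never occurs for the minimal code of a manifold. We also show that deciding open convexity is $\exists\mathbb{R}$-hard for minimal codes of triangulated surfaces, when the surface is allowed to vary.
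\end{abstract}

\section{Introduction}\label{sec:intro}

A place cell is a neuron that fires when an animal is in a particular, roughly convex, region of its environment \cite{okeefe}. The sets of cells that fire together form a \emph{neural code}, and one would like to recognize the codes that come from convex regions. The basic necessary condition is the absence of \emph{local obstructions}. Among the codes with simplicial complex $\Delta$ that satisfy this condition there is a smallest one, the \emph{minimal code} $\Cmin(\Delta)$.

In their classification of codes on five neurons, Goldrup and Phillipson \cite{gp} call $\Delta$ \emph{convex minimal} if $\Cmin(\Delta)$ is open convex, and they call a code \emph{unstable} if it is open convex but not closed convex. Two of the unstable codes that they compare are
\begin{align*}
C15&=\{\mathbf{123,234,345,145,125},\,12,23,34,45,15,\emptyset\},\\
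D&=\{\mathbf{123,234,345,456,156,126},\,12,23,34,45,56,16,\emptyset\},
\end{align*}
the second of which is due to \cite{cruz}. Our starting point is that $C15$ is the minimal code of a M\"obius band and $D$ is the minimal code of an annulus. By contrast, the codes $C1$ and $C5$ of \cite{gp}, which are both open and closed convex, are minimal codes of discs. This suggests two questions: For which manifolds is every triangulation convex minimal? Which manifolds have a triangulation with an unstable minimal code?

We answer both for compact connected piecewise linear (PL) manifolds. The answer to the first is: the manifolds without boundary, the arc, and the $2$-dimensional disc. The answer to the second is: all the others. Thus a hole is needed for instability on a surface, but not in higher dimensions, where even a ball carries unstable and non-convex minimal codes.

Section \ref{sec:background} contains definitions and earlier results. In Section \ref{sec:class}, we realize codes on discs, give non-convex examples on all the remaining manifolds, and state a hardness theorem for surfaces. In Section \ref{sec:unstable}, we compare open and closed convexity and construct the unstable codes. Section \ref{sec:conclusion} lists open questions. Two constructions are given in the appendices.

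\section{Background and previous results}\label{sec:background}

A \emph{code} $C$ is a family of subsets of a finite set of neurons, with $\emptyset\in C$. Given sets $U_i\subseteq\mathbb{R}^n$, the \emph{codeword at} a point $x$ is $\{i:x\in U_i\}$, and the sets \emph{realize} the code formed by these codewords. We write $U_\sigma=\bigcap_{i\in\sigma}U_i$. A code is \emph{open convex} (\emph{closed convex}) if it is realized by open (closed) convex sets. After intersecting with a large ball, we may take the sets to be bounded. The complex $\Delta(C)$ consists of all subsets of codewords. It is the \emph{nerve} $\{\sigma:U_\sigma\ne\emptyset\}$ of any realization. A code is \emph{$k$-sparse} if its codewords have at most $k$ elements.

The minimal code $\Cmin(\Delta)$ consists of $\emptyset$ and the faces of $\Delta$ with non-contractible link. A code $C$ has \emph{no local obstructions} exactly when $\Cmin(\Delta(C))\subseteq C$ \cite{curto}.

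\begin{prop}\label{prop:known} Let $C$ be a code.
\begin{itemize}
\item[1.] If $C$ contains all intersections of its maximal codewords, then $C$ is open and closed convex.
\item[2.] If $C$ is open or closed convex, then $C$ has no local obstructions.
\end{itemize}
\end{prop}

Part 1 is from \cite{cruz}. For Part 2, see \cite{curto} in the open case and \cite{cruz} in the closed case. The converse of Part 2 is false \cite{lsw,jly}. For open convexity it does hold for codes on at most four neurons \cite{curto}, $2$-sparse codes \cite{sparse}, $3$-sparse codes on five neurons \cite{gp}, codes with at most three maximal codewords \cite{jss}, and many codes with four \cite{ahmed}. It fails for a $3$-sparse code on six neurons whose complex is not a manifold \cite{wheels}. Criteria that rule out closed convexity, and an infinite family of unstable codes, appear in \cite{chan}.

Throughout, a \emph{manifold} is a compact connected PL manifold of dimension $d\geq1$, triangulations are PL, and a \emph{disc} is $2$-dimensional. In a triangulated manifold $\Delta$, the link of a nonempty face is a ball if the face lies in the boundary $\partial\Delta$, and a sphere otherwise. Hence
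\begin{equation*}
\Cmin(\Delta)=\{\text{interior faces of }\Delta\}\cup\{\emptyset\}.
\end{equation*}

Let $L$ be a subcomplex of a complex $\Delta$. An \emph{open (closed) realization of the pair} $(\Delta,L)$ is a family of bounded open (closed) convex sets with nerve $\Delta$ in which no nonempty face of $L$ is a codeword. By Proposition \ref{prop:known}, if $\Delta$ is a manifold, then every realization of $(\Delta,\partial\Delta)$ has code exactly $\Cmin(\Delta)$. We say that $L$ is \emph{induced} if it contains every face of $\Delta$ whose vertices all lie in $L$.

The following lemma is an instance of \emph{order-forcing} \cite{jly}; see also \cite[Proposition 4.10]{wheels}.

\begin{lem}\label{lem:order}
Let $\Delta$ be a triangulated $d$-manifold, $d\ge2$, and let $\alpha\in\partial\Delta$ have $d-1$ vertices, so that its link is a path. Let $u,v$ be vertices of this path. In an open or closed convex realization of $\Cmin(\Delta)$, every segment from $U_{\alpha\cup u}$ to $U_{\alpha\cup v}$ meets $U_{\alpha\cup\sigma}$ for each vertex or edge $\sigma$ of the subpath from $u$ to $v$.
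\end{lem}

\begin{proof}
The segment lies in $U_\alpha$. Since $\alpha$ is not a codeword, the segment is covered by the sets indexed by the link. The nerve of this cover is a connected subgraph of the link containing $u$ and $v$.
\end{proof}

We also need two facts from topology. First, any triangulation of the boundary of a compact PL manifold extends to the whole manifold \cite{armstrong}. Let $A$ be a triangulated compact $(d-1)$-dimensional submanifold, possibly disconnected, of the boundary of a $d$-manifold $N$. Extend its triangulation over the closure of $\partial N\setminus A$ and then over $N$, each time making stellar subdivisions at the new faces whose vertices all lie in $A$. This triangulates $N$ with $A$ as an induced subcomplex. If $A$ is identified with a subcomplex of $\partial\Delta$, then to \emph{attach $N$ to $\Delta$ along $A$} means to glue in such a triangulation. Afterwards $\Delta$ is an induced subcomplex, and its boundary faces stay on the boundary unless they are interior to $A$.

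Second, the classification of surfaces gives the following.
\begin{itemize}
\item[$(*)$] Every surface with nonempty boundary, except the disc, is obtained from a M\"obius band or an annulus by attaching a surface along one prescribed boundary edge, or along two prescribed edges, one in each boundary circle of the annulus.
\end{itemize}
Indeed, a non-orientable surface has the M\"obius band as a boundary connected summand, and an orientable surface with several boundary circles has the annulus as one. In the remaining case, join the two circles of the annulus by a band that carries the rest of the genus.

\section{Classification of manifolds by convex minimality}\label{sec:class}

We begin with the positive result.

\begin{thm}\label{thm:disc}
Let $C$ be a code with no local obstructions such that $\Delta(C)$ is a triangulated disc. Then $C$ has both an open and a closed convex realization in $\mathbb{R}^2$.
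\end{thm}

\begin{proof}
We treat the two cases together. Let $\B$ be the unit disc, open or closed according to the case. A \emph{cap} is a nonempty intersection of $\B$ with an open half-plane. A \emph{chord} of a triangulated disc is an interior edge with both ends on the boundary.

\smallskip
\noindent\emph{Claim.} For every triangulated disc $\Delta$, the pair $(\Delta,\partial\Delta)$ has a realization inside $\B$ in which $U_T$ contains a cap whenever the triangle $T$ has a boundary edge.
\smallskip

We use induction on the number of triangles. For a single triangle, take all three sets equal to $\B$.

Suppose that $\Delta$ has several triangles and no chord. Then it has an interior vertex. Let $P$ be a convex polygon inscribed in the unit circle, with one side $F_v$ for each boundary vertex $v$. By Proposition \ref{prop:tiling}, $P$ is tiled by convex polygons $F_u$, one for each interior vertex $u$, so that the tiles and sides together have nerve $\Delta$. Let $U_i$ be the intersection of $\B$ with the open or closed $\epsilon$-neighborhood of $F_i$. For small $\epsilon$ the nerve is still $\Delta$. The tiles cover the sides, so every nonempty codeword contains an interior vertex and is an interior face. If $T$ has a boundary edge, then $F_T$ is a corner of $P$, so $U_T$ contains a cap.

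Now suppose that $ab$ is a chord. It divides $\Delta$ into discs $\Delta_1$ and $\Delta_2$, which have realizations $\{U_i^1\}$ and $\{U_i^2\}$ as in the Claim. Let $T_k$ be the triangle of $\Delta_k$ containing $ab$. Rotations and the projective maps
\begin{equation*}
(x,y)\longmapsto\frac{(x+s,\ \sqrt{1-s^2}\,y)}{1+sx},\qquad |s|<1,
\end{equation*}
preserve $\B$, its convex subsets, and its caps. Using them, we arrange that
\begin{equation*}
U^1_{T_1}\supseteq\B\cap\{x>-1/2\},\qquad U^2_{T_2}\supseteq\B\cap\{x<1/2\}.
\end{equation*}
Define, with weak inequalities in the closed case,
\begin{equation*}
U_i=\begin{cases}
U_i^1\cap U_i^2&\text{for } i=a,b,\\
U_i^1\cap\{x<-1/4\}&\text{for the other vertices of }\Delta_1,\\
U_i^2\cap\{x>1/4\}&\text{for the other vertices of }\Delta_2.
\end{cases}
\end{equation*}
These sets agree with the first realization where $x<-1/4$ and with the second where $x>1/4$. On the rest of $\B$ the codeword is $ab$, $T_1$, or $T_2$. Thus every nonempty codeword is an interior face of $\Delta$. For a triangle $T\neq T_1$ of $\Delta_1$, the set $U_T^1$ misses $U_{T_1}^1$, so it lies in $\{x\le-1/2\}$ and equals $U_T$. The set $U_{T_1}$ contains $\B\cap\{-1/2<x<-1/4\}$, which contains a cap. The same holds for $\Delta_2$, and the Claim follows.

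Finally, let $\Delta=\Delta(C)$. Each $\sigma\in C\setminus\Cmin(\Delta)$ is a boundary face, so it lies in a triangle $T$ with a boundary edge. As in the proof of monotonicity in \cite{cruz}, choose a small cap in $U_T$ and cut it away from the sets $U_i$ with $i\in T\setminus\sigma$. (In the open case, cut away its closure.) The codeword on this cap becomes $\sigma$. If the caps for different $\sigma$ are small and have disjoint closures, the resulting convex sets realize $C$.
\end{proof}

Next we show that no other surface with boundary behaves in this way. The crossing argument below is of the kind used in \cite[Proposition 3.6]{jly}.

\begin{prop}\label{prop:surface}
Every surface with nonempty boundary, except the disc, has a triangulation that is not convex minimal.
\end{prop}

\begin{proof}
Consider the complexes with the following facets:
\begin{align*}
X_1&:\quad 123,\ 125,\ 146,\ 156,\ 346,\ 356,\ 234;\\
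X_2&:\quad 123,\ 125,\ 146,\ 156,\ 346,\ 356,\ 137,\ 347.
\end{align*}
The first is the M\"obius band $\Delta(C15)$ with the edge $45$ subdivided. The second is a surface of Euler characteristic $0$ with boundary cycles $1,4,7$ and $2,3,5$, so it is an annulus. In both, the link of $1$ is a path visiting $3,5,4$ in this order, the link of $3$ is a path visiting $1,4,5$ in this order, and $45$ is not a face. These three properties survive the attachments in $(*)$.

Suppose that a triangulated surface with these properties is convex minimal. Choose $o\in U_{13}$, $p\in U_{14}$, and $q\in U_{35}$. By Lemma \ref{lem:order}, there are points $p'\in\overline{op}\cap U_5$ and $q'\in\overline{oq}\cap U_4$. The segments $\overline{p'q}\subset U_5$ and $\overline{q'p}\subset U_4$ meet in the (possibly degenerate) triangle $opq$. This contradicts $U_{45}=\emptyset$.
\end{proof}

By \cite[Theorem 3.2]{gp}, no surface with fewer vertices than $X_1$ fails to be convex minimal.

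In dimension at least $4$, a ball that is not convex minimal can be obtained by coning a non-collapsible ball, because a face missing from a convex code must have a collapsible link \cite{cfs}. In dimension $3$, all links of boundary faces are collapsible. The following argument works for every $d\geq3$.

\begin{prop}\label{prop:ball}
Every manifold $M$ of dimension $d\geq3$ with nonempty boundary has a triangulation that is not convex minimal.
\end{prop}

\begin{proof}
Let $X_3$ have facets
\begin{equation*}
1267,\ 2367,\ 3467,\ 4567,\ 1567,\quad 1236,\ 1346,\ 1257,\ 2457.
\end{equation*}
The first five form the join of an edge with a pentagon, and each later one meets its predecessors in two triangles. So $X_3$ is a $3$-ball.

Let $d=3$. Attaching $M$ along the boundary triangle $134$ gives a triangulation $\Delta$ of $M$. Suppose that $\Cmin(\Delta)$ has an open convex realization. If $\sigma$ is the codeword at a point of $\partial U_j$, then $j\notin\sigma$, and $\sigma\cup j\in\Delta$ because $U_\sigma$ is open. Since $\sigma$ is not a nonempty boundary face, it is determined in the following three cases.
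\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Point of & $\sigma$ lies in one of & Boundary faces & $\sigma$\\ \hline\hline
$U_2\cap\partial U_6$ & $127,\ 123,\ 237$ & $123,\ 237$ & $127$\\ \hline
$U_1\cap\partial U_7$ & $126,\ 125,\ 156$ & $125,\ 156$ & $126$\\ \hline
$U_4\cap\partial U_7$ & $346,\ 245,\ 456$ & $245,\ 456,\ 34$ & $346$\\ \hline
\end{tabular}
\end{center}

Choose $o\in U_{1267}$, $p\in U_{1346}$, and $q\in U_{2457}$. The segment $\overline{pq}\subset U_4$ meets $\partial U_7$, so by the third row it contains a point $r\in U_{67}$. Therefore
\begin{equation*}
\Theta=\conv\{o,p,q\}=\conv\{o,p,r\}\cup\conv\{o,q,r\}\subset U_6\cup U_7.
\end{equation*}
The compact sets $\Theta\setminus U_6$ and $\Theta\setminus U_7$ are thus at some distance $\delta>0$.

Starting at $o$, move toward $q$ until reaching $\partial U_6$, then toward $p$ until reaching $\partial U_7$, and continue alternately. By the first two rows, the stopping points lie alternately in $U_{127}\setminus U_6$ and $U_{126}\setminus U_7$, so the process never ends. Every move after the first has length at least $\delta$. Hence it multiplies the distance to $\overline{pq}$ by at most $1-\delta/\operatorname{diam}\Theta$. So $U_{12}$ has points arbitrarily close to $\overline{pq}$, and it meets the open set $U_4$. But $124\notin\Delta$, a contradiction.

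For $d>3$, let $\kappa$ be a simplex on $d-3$ new vertices. Attach $M$ to the $d$-ball $\kappa*X_3$ along $\kappa\cup134$. In this triangulation of $M$, the link of $\kappa$ is $X_3$ with a $3$-ball attached along $134$. Intersecting an open convex realization of the minimal code with $U_\kappa$ would realize the minimal code of this link, which we have just ruled out.
\end{proof}

Together, these results answer the first question.

\begin{thm}\label{thm:class}
For a compact connected PL manifold $M$ of positive dimension, the following are equivalent:
\begin{itemize}
\item[1.] Every triangulation of $M$ is convex minimal.
\item[2.] Every code with no local obstructions whose complex triangulates $M$ is open and closed convex.
\item[3.] $M$ has empty boundary, or is an arc, or is a disc.
\end{itemize}
\end{thm}

\begin{proof}
Clearly 2 implies 1, and 1 implies 3 by Propositions \ref{prop:surface} and \ref{prop:ball}. Assume 3. For the disc, use Theorem \ref{thm:disc}. In the other two cases, every nonempty intersection of facets is an interior face, and Proposition \ref{prop:known} applies.
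\end{proof}

One might hope to go on and decide convex minimality for each individual triangulated surface by a simple test. The next theorem, proved in Appendix \ref{app:hard}, shows that this problem is at least as hard as the existential theory of the reals.

\begin{thm}\label{thm:hard}
It is $\exists\mathbb{R}$-hard, and hence NP-hard, to decide whether a given triangulated surface with boundary (of unrestricted topological type) is convex minimal. In particular, open convexity of $3$-sparse codes is $\exists\mathbb{R}$-hard.
\end{thm}

Kunin, Lienkaemper, and Rosen \cite[Theorem 5]{klr} proved $\exists\mathbb{R}$-hardness for general codes, using codewords of unbounded size. The bound $3$ cannot be lowered unless $\mathrm{P}=\mathrm{NP}$, since convex $2$-sparse codes can be recognized in polynomial time \cite{sparse}.

\section{Closed convex codes and unstable codes on manifolds}\label{sec:unstable}

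\subsection{Comparing open and closed realizations}

A closed convex minimal code need not be open convex; the code $C4$ in \cite{gp} is an example. This cannot happen on a manifold. The thickening and shrinking below are like those in \cite[Section 4]{jn}.

\begin{prop}\label{prop:compare}
If $(\Delta,L)$ has a closed realization, then it has an open realization. If $L$ is induced, the converse holds. In particular, a closed convex minimal code of a triangulated manifold is open convex.
\end{prop}

\begin{proof}
Replace the sets of a closed realization by their open $\epsilon$-neighborhoods. By compactness, the nerve is unchanged for small $\epsilon$. A point with nonempty new codeword $\sigma$ is within distance $\epsilon$ of a point with nonempty old codeword $\tau$, and then $\tau\subseteq\sigma$. Since $\tau\notin L$, also $\sigma\notin L$.

Conversely, take an open realization and a point $p_T\in U_T$ for each facet $T$. For each vertex $v$ of $L$, let $F_v=\conv\{p_T:v\in T\}$. If $L$ is induced, then the compact set $\bigcup F_v$ is covered by the sets $U_u$ with $u\notin L$. So it is covered by finitely many closed balls, each lying in one of these sets. For $u\notin L$, let $F_u$ be the convex hull of the balls lying in $U_u$ and the points $p_T$ with $u\in T$. The compact sets $F_i\subset U_i$ have nerve $\Delta$, and every nonempty codeword has a vertex outside $L$.
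\end{proof}

\subsection{Completing a realization}

We now show how to turn an open realization that avoids some boundary faces into one that avoids all of them, by enlarging the triangulation.

\begin{lem}\label{lem:cone}
Suppose that $(\Delta,L)$ has an open realization. Let $A$ be a subcomplex of $\Delta$, let $w$ be a new vertex, and let $\Delta'=\Delta\cup(w*A)$.
\begin{itemize}
\item[1.] If $A$ has no vertex in $L$, then $(\Delta',L)$ has an open realization.
\item[2.] If some face $\tau\notin L$ lies in every facet of $A$, then $(\Delta',L')$ has an open realization, where $L'=\{\sigma\in\Delta':\sigma\setminus w\in L\}$.
\end{itemize}
\end{lem}

\begin{proof}
After multiplying all sets by an open cube of large dimension, we can choose affinely independent points $p_\rho\in U_\rho$, one for each facet $\rho$ of $A$. For vertices $i$ of $A$, the simplices $G_i=\conv\{p_\rho:i\in\rho\}\subset U_i$ have nerve $A$. Let $R$ exceed the diameter of $\bigcup U_i$. Choose $0<\epsilon<R$ so that the $\epsilon$-neighborhoods of the $G_i$ also have nerve $A$. Put $f_i(x)=\dist(x,G_i)$ if $i$ is a vertex of $A$, and $f_i(x)=R$ otherwise. Define open convex sets
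\begin{equation*}
V_i=\{(x,t):x\in U_i,\ t>f_i(x)\},\qquad V_w=\{(x,t):t<\epsilon\}.
\end{equation*}
For $t>R$, the codeword at $(x,t)$ is the old codeword at $x$. For $t\leq R$, the codeword with $w$ removed is a face of $\Delta$ whose vertices lie in $A$. For $t<\epsilon$, it is a face of $A$. Also $(p_\rho,\epsilon/2)\in V_{\rho\cup w}$. Thus the nerve is $\Delta'$, and Part 1 follows.

For Part 2, let $Q$ be the convex hull of all the $p_\rho$, so that $G_i=Q$ for $i\in\tau$. Choose $0<\delta\le R$ such that $U_\tau$ contains the $\delta$-neighborhood of $Q$. Intersect all the sets, including $V_w$, with the open convex set
\begin{equation*}
K=\{(x,t):t>(R/\delta)\dist(x,Q)\}.
\end{equation*}
The nerve is unchanged, since $K$ contains each $(p_\rho,\epsilon/2)$ and contains $(x,t)$ for large $t$. A point of $K$ with $t\leq R$ satisfies $\dist(x,Q)<\min(\delta,t)$, so it lies in $V_\tau$. Hence every nonempty codeword is an old codeword or contains $\tau$, and so it is not in $L'$.

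In both parts, we finish by intersecting with a large open ball.
\end{proof}

Let $\Delta$ be a triangulated manifold and $\tau$ a nonempty boundary face. To \emph{bury} $\tau$ is to form $\Delta'=\Delta\cup(w*A)$, where $A$ is the closed star of $\tau$ in $\partial\Delta$. This glues on a $d$-ball along a $(d-1)$-ball, so $\Delta'$ triangulates the same manifold. Its boundary
\begin{equation*}
\partial\Delta'=\{\sigma\in\partial\Delta:\tau\not\subseteq\sigma\}\cup\{\sigma\cup w:\sigma\in A,\ \tau\not\subseteq\sigma\}
\end{equation*}
is the stellar subdivision of $\partial\Delta$ at $\tau$. By absorbing the new ball into a collar, we can extend this identification of the boundaries to a PL homeomorphism from $\Delta$ to $\Delta'$.

\begin{prop}\label{prop:complete}
Let $\Delta$ triangulate a manifold $M$, with vertex set $V$. Let $L$ be a subcomplex of $\partial\Delta$ such that $(\Delta,L)$ has an open realization. Burying the minimal faces of $\partial\Delta\setminus L$ one after another gives a convex minimal triangulation $\widehat\Delta\supseteq\Delta$ of $M$, with
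\begin{equation*}
\partial\widehat\Delta=\{\sigma\in\widehat\Delta:\sigma\cap V\in L\}.
\end{equation*}
\end{prop}

\begin{proof}
We use induction on the number of minimal faces of $\partial\Delta\setminus L$. If there are none, then $L=\partial\Delta$ and we are done. Otherwise bury one of them, $\tau$. By Part 2 of Lemma \ref{lem:cone}, $(\Delta',L')$ has an open realization. No face of $L'$ contains $\tau$, so $L'\subseteq\partial\Delta'$. If $\sigma$ lies in $\partial\Delta'\setminus L'$, then so does $\sigma\setminus w$. Hence the minimal faces of $\partial\Delta'\setminus L'$ are those of $\partial\Delta\setminus L$ other than $\tau$. The inductive hypothesis for $(\Delta',L')$ now gives the result.
\end{proof}

\subsection{Existence of unstable codes}

For $d\geq2$ and $m\geq2d+2$, let $Z=Z(d,m)$ be the complex on $\mathbb{Z}/m$ with facets $T_i=\{i,\ldots,i+d\}$. These cyclic bands go back to K\"uhnel \cite{kuhnel}. Put $R_i=T_{i-1}\cap T_i$. Every vertex link is a ball, and cutting along $R_0$ leaves a chain of simplices. So $Z$ is a $d$-ball with a $1$-handle whose belt sphere is $\partial R_0$. It is orientable when $m$ is even. The complex $Z(2,6)$ is the annulus $\Delta(D)$, and $Z(2,7)$ is a M\"obius band.

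Let $\alpha_i=\{i+1,\ldots,i+d-1\}$. Its link is the path $i-1,\ i,\ i+d,\ i+d+1$. Let $L_Z\subseteq\partial Z$ be the subcomplex generated by the faces $\alpha_i$. For $\Delta=Z$, the next lemma repeats the mechanism found in \cite{cruz,gp,chan}. What we need is that the obstruction depends only on $L_Z$.

\begin{lem}\label{lem:band}
The band $Z$ is convex minimal. If $\Delta\supseteq Z$ is a triangulated $d$-manifold with $L_Z\subseteq\partial\Delta$, then $\Cmin(\Delta)$ is not closed convex.
\end{lem}

\begin{proof}
Let $U_i$ be the open sector of the unit disc between the angles $2\pi(i-d)/m$ and $2\pi(i+1)/m$. It is convex because $m\ge2d+2$. The nonempty codewords are the faces $T_i$ and $R_i$, all of which are interior. So $Z$ is convex minimal.

Suppose that compact convex sets realize $\Cmin(\Delta)$. The sets $U_{T_i}$ are pairwise disjoint. Choose $x_i\in U_{T_i}$ minimizing $\sum_i|x_{i+1}-x_i|$. By Lemma \ref{lem:order} applied to $\alpha_i$, the segment $\overline{x_{i-1}x_{i+1}}$ meets $U_{T_i}$. By minimality, $x_i$ lies on this segment, and it is not an endpoint. Then $\conv\{x_i\}$ has no extreme point, which is impossible.
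\end{proof}

\begin{thm}\label{thm:three}
Let $M$ be a compact connected PL manifold with nonempty boundary, other than an arc or a disc. Then $M$ has triangulations $\Delta_1,\Delta_2,\Delta_3$ such that:
\begin{itemize}
\item[1.] $\Cmin(\Delta_1)$ is both open and closed convex;
\item[2.] $\Cmin(\Delta_2)$ is unstable;
\item[3.] $\Cmin(\Delta_3)$ is neither open nor closed convex.
\end{itemize}
\end{thm}

\begin{proof}
Part 3 follows from Propositions \ref{prop:surface}, \ref{prop:ball}, and \ref{prop:compare}.

For Part 1, take any triangulation $\Delta$ of $M$. The pair $(\Delta,\{\emptyset\})$ has an open realization by Proposition \ref{prop:known}. Proposition \ref{prop:complete} then gives a convex minimal triangulation $\Delta_1$ whose boundary is the induced subcomplex on the new vertices. By Proposition \ref{prop:compare}, its minimal code is closed convex.

For Part 2, we first show that there are a band $Z$, a complex $Z'$ obtained from $Z$ by repeatedly burying faces outside $L_Z$, and a submanifold $A\subseteq\partial Z'$ with no vertex in $L_Z$, such that $M$ results from attaching a manifold $N$ to $Z'$ along $A$.

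If $d=2$, take $Z(2,6)$ or $Z(2,7)$. Here $L_Z$ consists of the vertices of $Z$. Burying two edges in succession on each boundary circle produces on that circle an edge with both ends new. Now apply $(*)$.

If $d\geq3$, take $Z=Z(d,2d+2)$. We will cancel its $1$-handle away from $L_Z$. The faces
\begin{equation*}
S_i=T_i\setminus\{i+1\},\qquad S_i'=T_i\setminus\{i+2\}
\end{equation*}
contain $i$ and $i+d$, so they are facets of $\partial Z$. Consecutive terms of the cyclic sequence $S_0,S_0',S_1,S_1',\ldots$ meet in
\begin{equation*}
S_i\cap S_i'=T_i\setminus\{i+1,i+2\},\qquad S_i'\cap S_{i+1}=R_{i+1}\setminus\{i+2\}.
\end{equation*}
These intersections have $d-1$ vertices, which are not consecutive, so they are not in $L_Z$. Let $\gamma$ be the simple closed polygon through the barycenters of these facets and intersections. It misses $L_Z$. It meets $\partial R_0$ only at the barycenter of $R_0\setminus\{1\}$, where it crosses transversally from $T_{-1}$ to $T_0$.

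Bury all boundary faces of positive dimension outside $L_Z$, in order of decreasing dimension. This subdivides the boundary barycentrically relative to $L_Z$, and makes $\gamma$ an induced subcomplex of it. Do the same once more, and call the result $Z'$. Let $A$ be the union of the simplices of $\partial Z'$ that meet $\gamma$. Then $A$ is the derived neighborhood of $\gamma$, and it has no vertex in $L_Z$. Since $\partial Z'$ is orientable, $A\cong S^1\times B^{d-2}$.

Glue a $2$-handle $B^2\times B^{d-2}$ along $A$. By handle cancellation \cite[Chapter 6]{rs}, a $2$-handle whose attaching circle crosses the belt sphere of a $1$-handle transversally in one point cancels that handle. So the result is a $d$-ball. Let $N$ be the boundary connected sum of the $2$-handle with $M$, formed away from $A$. Attaching $N$ to $Z'$ along $A$ gives $M$, as required.

In either case, let $\Delta=Z'\cup N$ be the resulting triangulation of $M$. The pair $(Z,L_Z)$ has an open realization by Lemma \ref{lem:band}. So does $(Z',L_Z)$, by repeated use of Part 2 of Lemma \ref{lem:cone}. Now add the vertices of $N$ outside $A$ one at a time. Since $Z'$ is induced in $\Delta$, this builds $\Delta$ by adding cones over subcomplexes of $N$, and these have no vertex in $L_Z$. By Part 1 of Lemma \ref{lem:cone}, $(\Delta,L_Z)$ has an open realization. Also $L_Z\subseteq\partial\Delta$, since $L_Z$ is disjoint from $A$.

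Proposition \ref{prop:complete} now gives a convex minimal triangulation $\Delta_2\supseteq Z$ of $M$ with $L_Z\subseteq\partial\Delta_2$. By Lemma \ref{lem:band}, $\Cmin(\Delta_2)$ is not closed convex.
\end{proof}

With Theorem \ref{thm:class}, this answers the second question.

\begin{cor}
A compact connected PL manifold has a triangulation with an unstable minimal code if and only if its boundary is nonempty and it is neither an arc nor a disc.
\end{cor}

\subsection{Discussion}

Table \ref{table:class} collects our results. Its last three columns record which kinds of minimal code occur among the triangulations of a manifold. By Proposition \ref{prop:compare}, there is no other kind.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Manifold & Open and closed convex & Unstable & Neither\\ \hline\hline
Empty boundary & always & never & never\\ \hline
Arc or disc & always & never & never\\ \hline
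Any other & occurs & occurs & occurs\\ \hline
\end{tabular}
\caption{Minimal codes of triangulations of compact connected PL manifolds}\label{table:class}
\end{table}

Proposition \ref{prop:compare} also identifies a feature that every unstable minimal code of a manifold must have: an interior face whose vertices all lie on the boundary. In $C15$ and $D$, every nonempty codeword is such a face. Moreover, instability can be one step away from non-convexity, since subdividing a single edge of $\Delta(C15)$ gives the complex $X_1$.

\section{Conclusion and future research}\label{sec:conclusion}

We have shown that, among compact connected PL manifolds with nonempty boundary, local obstructions decide convexity exactly on the arc and the disc, and that every other such manifold carries an unstable minimal code. Several questions remain. The surfaces in Theorem \ref{thm:hard} have unbounded topology; can convex minimality be decided in polynomial time on a fixed surface, such as the M\"obius band? How hard is it to decide closed convexity for minimal codes of surfaces? Which compact polyhedra, beyond manifolds, have only convex minimal triangulations?

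\appendix

\section{Construction of the dual tiling}\label{app:tiling}

The tiling used in Theorem \ref{thm:disc} is a convex drawing of the dual graph, of the kind studied by Tutte \cite{tutte} and Thomassen \cite{thomassen}. We give a direct proof by splitting faces, as in classical proofs of Steinitz's theorem.

\begin{prop}\label{prop:tiling}
Let $\Delta$ be a triangulated disc with an interior vertex and no chord. Let $P$ be a convex polygon whose sides $F_v$ are indexed in cyclic order by the boundary vertices. Then $P$ has a tiling by convex polygons $F_u$, indexed by the interior vertices, such that the tiles and sides have nerve $\Delta$.
\end{prop}

\begin{proof}
We construct an edge-to-edge tiling by polygons with all angles less than $\pi$. It will have one vertex $p_T$ for each triangle $T$, and an edge $\overline{p_Tp_{T'}}$ dual to each interior edge $T\cap T'$. Moreover, $p_T\in F_i$ will hold exactly when $i\in T$. Every nonempty intersection of tiles and sides contains a vertex of the tiling, so the nerve will be $\Delta$. We use induction on the number of interior vertices.

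Suppose that no two interior vertices are adjacent, and let $u$ be one of them. Since there is no chord, the link of $u$ consists of boundary edges. So $\Delta$ is the cone over its boundary, and we take $F_u=P$.

Otherwise, some edge with two interior ends lies in no $3$-cycle except the boundaries of its two triangles. Suppose not. Among the $3$-cycles $u,u',w$ with $u,u'$ interior that do not bound a triangle of $\Delta$, choose one enclosing the fewest triangles. The enclosed triangle at $uu'$ has a third vertex $u''$ strictly inside the cycle. The edge $uu''$ has interior ends, so it too lies in such a cycle. That cycle encloses fewer triangles, a contradiction.

Let $uu'$ be the edge just found, with triangles $uu'w$ and $uu'w'$. Contracting it to a vertex $u^*$ gives a triangulated disc with the same boundary and no chord. In the tiling for this disc, let $p$ and $p'$ be the midpoints of the edges dual to $u^*w$ and $u^*w'$. The segment $\overline{pp'}$ splits $F_{u^*}$ into two convex polygons, which we take as $F_u$ and $F_{u'}$. We set $p_{uu'w}=p$ and $p_{uu'w'}=p'$.

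If $w$ is a boundary vertex, then $p$ lies on the side $F_w$, and we leave it there. If $w$ is interior, we move $p$ slightly toward $p'$. This makes the angle of $F_w$ at $p$ less than $\pi$, and angles that were less than $\pi$ remain so. Treating $p'$ in the same way gives the required tiling.
\end{proof}

\section{Construction of surfaces from pseudoline arrangements}\label{app:hard}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Consider a simple arrangement of $m\geq2$ pseudolines, drawn from left to right and numbered from top to bottom at the far left. For each $i$, list the other pseudolines in the order in which $i$ crosses them. The arrangement is \emph{stretchable} if some arrangement of straight lines has the same lists. Deciding this is $\exists\mathbb{R}$-hard \cite{mnev,shor}.

Put $0$ at the start and $m+1$ at the end of every list. Give $0$ the list $m+1,1,\ldots,m$, and give $m+1$ the list $0,m,\ldots,1$. Define a complex $Y$ as follows.
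\begin{itemize}
\item There is a vertex $a_i$ for each $0\le i\le m+1$.
\item For each pair $\{i,j\}$, there are vertices $c_{ij}^-,c_{ij}^+$ and triangles $a_ia_jc_{ij}^-$ and $a_ia_jc_{ij}^+$.
\item Whenever $k$ immediately follows $j$ in the list of $i$, there is a new vertex $e$, with triangles $a_ic_{ij}^+e$ and $a_ie\,c_{ik}^-$.
\end{itemize}
Every vertex link is a path, so $Y$ is a surface. The link of $a_i$ visits the $a_j$ in the order of the list of $i$. Let $L$ consist of the vertices $a_i$ and $\emptyset$. The edges $a_ia_j$ are interior, so the minimal faces of $\partial Y\setminus L$ are the other vertices. Burying each of them once gives a surface $\widehat Y$, computable in polynomial time. We claim that $\widehat Y$ is convex minimal exactly when the arrangement is stretchable.

Suppose that lines $\ell_1,\ldots,\ell_m$, directed to the right, have the given lists. Add nearly vertical lines $\ell_0$ and $\ell_{m+1}$, directed downward, which pass to the left and right of all crossings and meet far above them. Let $x_{ij}=\ell_i\cap\ell_j$, and let $d_i$ be the unit direction vector of $\ell_i$. Choose $\rho$ so that the discs of radius $\rho$ about the crossings have disjoint closures, each meeting only two lines. Then choose $\epsilon>0$ sufficiently small, and define open convex sets as follows.
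\begin{itemize}
\item $U_{a_i}$ is the $\epsilon$-neighborhood of the segment of $\ell_i$ between its first and last crossings, extended by $\rho/2$ at both ends.
\item $U_e$ is the $\epsilon$-neighborhood of the corresponding segment $\overline{x_{ij}x_{ik}}$, shortened by $\rho/2$ at both ends.
\item $U_{c_{ij}^\pm}=\{x:|x-x_{ij}|<\rho,\ \pm\langle x-x_{ij},d_i+d_j\rangle>0\}$.
\end{itemize}
For small $\epsilon$ the nerve is $Y$. A point of $U_{a_i}$ that lies in no $U_e$ and no $U_{c_{ij}^\pm}$ is on the diameter separating some $U_{c_{ij}^-}$ from $U_{c_{ij}^+}$. Reflection in this diameter exchanges $\ell_i$ and $\ell_j$, so the point lies in $U_{a_j}$. Thus $(Y,L)$ has an open realization, and $\widehat Y$ is convex minimal by Proposition \ref{prop:complete}.

Conversely, take an open convex realization of $\Cmin(\widehat Y)$, and write $W_i=U_{a_i}$. The $a_i$ are boundary vertices, and no three of the $W_i$ meet. Suppose that $j,k,l$ occur in this order in the list of $i$, and that a segment in $W_i$ contains points $y_j\in W_j$, $y_k\in W_k$, and $y_l\in W_l$. By Lemma \ref{lem:order}, $W_k$ meets $\overline{y_jy_l}$. It contains neither endpoint, so $y_k$ lies strictly between $y_j$ and $y_l$.

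Choose $o\in W_0\cap W_{m+1}$, $p_m\in W_0\cap W_m$, and $q_1\in W_{m+1}\cap W_1$. By Lemma \ref{lem:order} and the last paragraph, there are points $p_i,q_i\in W_i$ such that $o,p_1,\ldots,p_m$ lie in this order on one segment, and $o,q_m,\ldots,q_1$ lie in this order on another. These two segments are not collinear. Otherwise the pairwise intersecting intervals $\overline{op_1}$, $\overline{oq_1}$, and $\overline{p_1q_1}$ would share a point of $W_0\cap W_{m+1}\cap W_1$.

Choose affine coordinates on their plane with $o=(0,1)$, $p_m=(-1,0)$, and $q_1=(1,0)$. The segments $\overline{p_iq_i}\subset W_i$ run from left to right and cross pairwise. By the betweenness property above, the crossings on $\overline{p_iq_i}$ occur in the order of the list of $i$. Hence the arrangement is stretchable.
\end{proof}

\end{document}
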